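# Total positivity and the pressure penalty in staggered DG approximations of pipe flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The staggered Discontinuous Galerkin approximation of incompressible flow in a pipe contains a penalty on the pressure jumps. We ask whether this penalty is enough, and whether it is needed. The longitudinal degree $k$ is fixed but arbitrary, the grid has $n$ cells and is locally quasi-uniform, and the cross-section is bounded above and below. In this generality the Toeplitz structure is lost. We show that the gradient block is governed by totally positive matrices and reduces to $k$ scalar bidiagonal matrices.

The penalty is always enough. Without it, for smooth grids and cross-sections, the stability constant has order $1$ for even $k$ and order $1/n$ for odd $k$. For odd $k\ge3$ in a straight pipe, arbitrarily small changes of the uniform grid can make it of order $1$ or exponentially small. If the cell lengths are instead i.i.d. with infinite support, its logarithm has order $-\sqrt n$, with an explicit limit law, and the singular value distribution has a Dyson singularity at zero. For $k=1$ the same laws hold when the wall has i.i.d. nodal widths taking at least three values.

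**MSC (2020)** 65N30, 65N12, 15B48, 15A18, 60B20

**Keywords** Staggered Discontinuous Galerkin, pressure stabilization, Schur complement, total positivity, random grids, spectral analysis

## 1 Introduction

Flows in long pipes can be computed cheaply by meshing only the axis and describing the transversal profile by polynomials. Mazza, Semplice, Serra-Capizzano and Travaglia [1] do so with a staggered Discontinuous Galerkin (DG) method in the line of [2]. Their saddle point matrix has a $(2,2)$ block $E$ that penalizes the pressure jumps, introduced because the pressure otherwise oscillates under refinement. They compute the symbols of the blocks and of the Schur complement for a uniform grid, a constant width and longitudinal degree one. The related Cartesian scheme analysed in [3] has no such penalty. It is natural to ask whether $E$ is enough, and whether it is needed, for other degrees, grids and cross-sections.

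The closest results known to us concern diffusion problems on overlapping meshes. Du, Yang and Chung [4] prove energy stability and suboptimal error estimates. They observe a loss of accuracy for odd degrees when the dual nodes are the cell midpoints, and a jump penalty is among their remedies. Chuenjarern and Yang [5] explain this loss by Fourier analysis on uniform grids. The recent theory of central DG schemes [6], which have a different coupling term, also assumes uniform grids.

In this work we treat every fixed degree $k\ge1$. We assume only that neighbouring cells have comparable lengths and that the cross-section is bounded above and below. Let $\beta_1$ be the inf-sup constant of the unpenalized gradient with respect to the DG $H^1$ norm of the pressure.

- With the penalty, the gradient is uniformly stable on all these grids (Theorem 9).
- Without it, $\beta_1$ is determined up to a factor $O(n)$ by $k$ scalar sequences (Theorem 8). For smooth data it has order $1$ if $k$ is even and order $1/n$ if $k$ is odd. For even $k$, stability survives all sufficiently small perturbations (Theorem 11).
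- For odd $k\ge3$ and constant cross-section, there are grids arbitrarily close to the uniform one on which $\beta_1$ has order $1$, and others on which it is exponentially small (Theorem 13).
- For odd $k$ and i.i.d. data, $n^{-1/2}\log(1/\beta_1)$ has an explicit nondegenerate limit law, and the number of singular values below $\varepsilon$ is proportional to $n/\log^2\varepsilon$. This requires cell lengths with infinite support if $k\ge3$, and at least three possible widths if $k=1$ (Theorem 14).

Several tools come from other fields. Products of totally positive matrices were used for splines on non-uniform knots by de Boor [7] and by Friedland and Micchelli [8]; Proposition 4 is a version of that classical splitting. The $1/\log^2\varepsilon$ singularity was found by Dyson [9] for disordered chains. Kotowski and Virág [10] proved it for general scalar chains by counting crossings of a random walk, and Proposition 6 follows their idea. An odd–even effect for coupled chains is known in physics [11]. Our contribution is the reduction of the staggered gradient to such chains, the stability theorems, and the proof that the neutral chain is really disordered for every odd degree.

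The paper is organized as follows. We describe the discretization in §2 and collect the matrix and probabilistic tools in §3. The spectral analysis is carried out in §4 and illustrated by exact examples in §5.

## 2 Discretization

Let $k=n_x\ge1$ and $x_0<\dots<x_n$. The pressure cells are $\Omega_j=(x_{j-1},x_j)$, with lengths $h_j$ and midpoints $\xi_j$. The velocity cells are $\Omega_j^*=(\xi_j,\xi_{j+1})$, $0\le j\le n$, where $\xi_0=x_0$ and $\xi_{n+1}=x_n$. The continuous function $d(x)$ is the width of the pipe, or its area in three dimensions. Throughout we assume
$$\Gamma^{-1}\le h_{j+1}/h_j\le\Gamma,\qquad \Gamma^{-1}\le d\le\Gamma. \tag{1}$$
The grid is *quasi-uniform* if also $\Delta x:=\max h_j\le\Gamma\min h_j$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $k$ and $\Gamma$.

Let $Q_n$ and $V_n$ be the spaces of piecewise polynomials of degree at most $k$ on the pressure and velocity cells, with the inlet condition $v(x_0)=0$ in $V_n$. Put $[p]_j=p(x_j^+)-p(x_j^-)$, where $p(x_n^+)=0$ imposes the outlet pressure weakly. Define
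$$b(p,v)=\sum_{j=1}^n\int_{\Omega_j}d\,p'v\,dx+\sum_{j=1}^n d(x_j)[p]_j\,v(x_j),\qquad \|v\|^2=\int d\,v^2\,dx .$$

A discrete velocity has the form $u=\sum_a v_a(x)\phi_a$. Here $v_a\in V_n$, and the $\phi_a$ are orthonormal polynomials on a reference section of unit measure that vanish on the wall. We choose them so that only $\phi_1$ has a nonzero mean, denoted by $c_\perp$. The system of [1] has the matrix
$$\mathcal A=\begin{bmatrix}N&G\\ D&E\end{bmatrix},\qquad N=M+L,\qquad D=\frac1{\Delta t}G^T,$$
where $L$ is the viscous matrix and
$$\langle Gp,u\rangle=\Delta t\,c_\perp b(p,v_1),\quad \langle Mu,u\rangle=\rho\sum_a\|v_a\|^2,\quad \langle Ep,p\rangle=-\Delta x\sum_{j<n}d(x_j)[p]_j^2 .$$
Its Schur complement is $S_n=E-DN^{-1}G$. On $Q_n$ we consider
$$|p|_G=\sup_{v\in V_n}\frac{b(p,v)}{\|v\|},\qquad |p|_E^2=\sum_{j<n}\frac{[p]_j^2}{h_j},\qquad |p|_1^2=\sum_{j=1}^n\Big(\int_{\Omega_j}p'^2\,dx+\frac{[p]_j^2}{h_j}\Big).$$
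Up to a scalar factor, $|p|_G^2$ is the quadratic form of the pressure Laplacian $DM^{-1}G$.

**Definition 1.** We denote by $\beta_1\le\dots\le\beta_{(k+1)n}$ the square roots of the eigenvalues of $|\cdot|_G^2$ relative to $|\cdot|_1^2$. In particular $\beta_1=\min_{p\neq0}|p|_G/|p|_1$.

These numbers do not change when the grid is dilated.

## 3 Preliminaries

### 3.1 Positive matrices and martingales

The Hilbert distance between positive vectors is $\operatorname{dist}(u,v)=\log\max_{a,a'}(u_av_{a'}/u_{a'}v_a)$.

**Theorem 2** (Birkhoff [12]). *A matrix with entries in $[c_0,C_0]\subset(0,\infty)$ maps the nonzero nonnegative vectors into a set of bounded Hilbert diameter, and contracts the Hilbert distance by a factor $\vartheta<1$. Both bounds depend only on $C_0/c_0$.*

**Theorem 3.** *Let $(X_j)$ be stationary ergodic martingale differences with $|X_j|\le C_0$ and $\mathbb EX_j^2=\kappa^2$.*

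*(i) The polygonal paths $t\mapsto n^{-1/2}\sum_{j\le nt}X_j$ converge in law to $\kappa$ times a standard Brownian motion* [13, Theorem 23.1].

*(ii) (Azuma–Hoeffding) $\Pr(\max_{j\le r}|X_1+\dots+X_j|\ge\eta)\le2e^{-\eta^2/(2rC_0^2)}$.*

We write $\tau_1,\tau_2$ for independent copies of the exit time of standard Brownian motion from $(-1,1)$. Recall that $\mathbb E\tau_1=1$ and $\mathbb Ee^{-\lambda\tau_1}=1/\cosh\sqrt{2\lambda}$.

### 3.2 Products of totally positive matrices

In this subsection the constants depend on $k,c_0,C_0$.

**Proposition 4.** *Let $(P_j)_{j\in\mathbb Z}$ be $k\times k$ matrices all of whose minors lie in $[c_0,C_0]\subset(0,\infty)$. There are matrices $W_j$, positive numbers $\lambda_{j,s}\asymp1$ and $\vartheta<1$ such that:*

*(i) $\|W_j^{\pm1}\|\le C$ and $W_{j+1}^{-1}P_jW_j=\operatorname{diag}(\lambda_{j,1},\dots,\lambda_{j,k})$;*

*(ii) $\prod_{l=i}^{j-1}\lambda_{l,s+1}/\lambda_{l,s}\le C\vartheta^{j-i}$ for $i\le j$ and $s<k$;*

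*(iii) the construction commutes with shifts of $j$, and for a second such sequence $(\tilde P_j)$,*
$$|\log\lambda_{j,s}-\log\tilde\lambda_{j,s}|\le C\sum_{l\ge0}\vartheta^l\|P_{j-l}-\tilde P_{j-l}\|.$$

**Proof.** Let $\wedge^sP_j$ be the matrix of $s\times s$ minors of $P_j$, and let $\mathcal E^s$ be the span of the first $s$ coordinate vectors. By Theorem 2, the normalized Plücker vectors of $P_{j-1}\cdots P_{j-l}\mathcal E^s$ converge as $l\to\infty$ to a unit vector $e_j^s$ with all entries $\asymp1$. It is the Plücker vector of a subspace $\mathcal E_j^s$. These subspaces are nested in $s$, and $P_j\mathcal E_j^s=\mathcal E_{j+1}^s$. The products $P_j^T\cdots P_{j+l}^T$ give in the same way nested subspaces $\mathcal F_j^s$, with Plücker vectors $f_j^s$, such that $P_j^T\mathcal F_{j+1}^s=\mathcal F_j^s$.

Choose orthogonal matrices $U_j,\hat U_j$ whose first $s$ columns have exterior products $e_j^s,f_j^s$ for every $s$. The leading principal minors of $\hat U_j^TU_j$ are $\langle f_j^s,e_j^s\rangle\ge c$. Hence the unit upper triangular factor $R_j$ of its LU factorization is bounded, and so is $R_j^{-1}$. Put $W_j=U_jR_j^{-1}$. Since $\hat U_j^TW_j$ is lower triangular, the $s$-th column $w_j^s$ of $W_j$ spans the line $\mathcal E_j^s\cap(\mathcal F_j^{s-1})^\perp$. The matrix $P_j$ maps this line onto the corresponding line at $j+1$. This proves (i), with
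$$\lambda_{j,1}\cdots\lambda_{j,s}=|(\wedge^sP_j)e_j^s|\asymp1. \tag{2}$$

For (ii), put $\omega_j=w_j^1\wedge\dots\wedge w_j^{s-1}\wedge w_j^{s+1}$ and let $r$ be the product to be estimated. For a small fixed $c$, the vector $e_i^s+c\,\omega_i$ is positive and at bounded Hilbert distance from $e_i^s$. The matrix $\wedge^s(P_{j-1}\cdots P_i)$ sends these two vectors to multiples of $e_j^s+cr\omega_j$ and $e_j^s$. The angle between the latter is therefore at most $C\vartheta^{j-i}$. Since $e_j^s$ and $\omega_j$ are columns of the well-conditioned matrix $\wedge^sW_j$, we get $\min(r,1)\le C\vartheta^{j-i}$. This proves (ii) for large $j-i$, and for bounded $j-i$ it follows from $\lambda_{l,s}\asymp1$.

Finally, Theorem 2 gives
$$\operatorname{dist}(e_{j+1}^s,\tilde e_{j+1}^s)\le\vartheta\operatorname{dist}(e_j^s,\tilde e_j^s)+C\|P_j-\tilde P_j\|.$$
Iterating and using (2) proves (iii). $\square$

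If $(P_j)$ is periodic, so are $W_j$ and $\lambda_{j,s}$. By (i) and (ii), the products of the $\lambda_{j,s}$ over a period are then the eigenvalues of the product of the $P_j$ over a period, in strictly decreasing order.

### 3.3 Spectral tools for bidiagonal matrices

Let $\Phi=(\Phi_1,\dots,\Phi_n)$ be a real sequence with $|\Phi_{j+1}-\Phi_j|\le C_0$. Define the $(n+1)\times n$ matrix $\mathcal B(\Phi)$ by
$$\mathcal B(\Phi)w=\big(w_1,\ w_2-e^{\Phi_2-\Phi_1}w_1,\ \dots,\ w_n-e^{\Phi_n-\Phi_{n-1}}w_{n-1},\ w_n\big).$$

**Definition 5.** A *hill* is a triple $i\le j\le l$. Its base is $[i,l]$ and its height is $\min(\Phi_j-\Phi_i,\Phi_j-\Phi_l)$. We denote by $H(\Phi)$ the largest height of a hill, and by $\nu(\Phi,\eta)$ the largest number of hills of height at least $\eta$ with disjoint bases. We say that $\Phi$ *drifts* if, for one fixed sign and fixed $c_1,C_1>0$, we have $\pm(\Phi_j-\Phi_i)\ge c_1(j-i)-C_1$ for all $i\le j$.

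**Proposition 6.** *With constants depending only on the bounds assumed on $\Phi$:*

*(i) $e^{-H(\Phi)}/(n+1)\le\sigma_{\min}(\mathcal B(\Phi))\le Ce^{-H(\Phi)}$.*

*(ii) If $\Phi$ is bounded, then $\sigma_{\min}\asymp1/n$. If $\Phi$ drifts, then $\sigma_{\min}\asymp1$.*

*(iii) Let $\eta>0$ and let $\ell\ge1$ be an integer. At least $\nu(\Phi,\eta)$ singular values are at most $Ce^{-\eta}$, and at most $\nu(\Phi,\eta)+n/\ell$ are smaller than $ce^{-\eta}/\ell$.*

**Proof.** Given a hill of height at least $\eta$, let $w_t=e^{\Phi_t-\Phi_j}$ on its base and $w_t=0$ elsewhere. Then $|w|\ge1$, and $\mathcal B(\Phi)w$ has at most two nonzero entries, each of modulus at most $Ce^{-\eta}$. For hills with disjoint bases these vectors are orthogonal, and each row is involved in at most two of their images. This gives the upper bound in (i) and the first claim of (iii).

If $f=\mathcal B(\Phi)w$, then
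$$w_j=\sum_{i\le j}e^{\Phi_j-\Phi_i}f_i=e^{\Phi_j-\Phi_n}f_{n+1}-\sum_{j<l\le n}e^{\Phi_j-\Phi_l}f_l. \tag{3}$$
For each $j$, all the exponents in at least one of these two expressions are at most $H(\Phi)$. Thus $|w_j|\le e^{H(\Phi)}\sqrt{n+1}\,|f|$, which completes (i).

If $\Phi$ drifts, one of the two kernels in (3) decays geometrically, and Young's inequality gives $|w|\le C|f|$. If $\Phi$ is bounded, then $\mathcal B(\Phi)$ equals $\mathcal B(0)$ up to well-conditioned diagonal factors, and $\mathcal B(0)^T\mathcal B(0)=\operatorname{tridiag}(-1,2,-1)$. This proves (ii).

For the last claim, read the indices from left to right. Whenever those read since the previous deletion contain a hill of height at least $\eta$, delete the last one. At most $\nu(\Phi,\eta)$ indices are deleted. Then delete also the multiples of $\ell$. The remaining intervals have fewer than $\ell$ indices and contain no hill of height $\ge\eta$. On vectors vanishing at the deleted indices, $\mathcal B(\Phi)$ is the direct sum of the matrices of these intervals, up to a factor $\asymp1$ in the last row of each. Now apply (i) and the Courant–Fischer theorem. $\square$

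## 4 Spectral analysis

### 4.1 Spectral study of the gradient block

We expand the derivative of the pressure around the midpoints:
$$p'|_{\Omega_j}=h_j^{-1/2}\sum_{i=0}^{k-1}z_{j,i}\Big(\frac{x-\xi_j}{h_j}\Big)^i,\qquad z_j\in\mathbb R^k .$$
For $0\le a,i<k$ define
$$(A_j)_{ai}=h_j^{-1/2}\int_{\xi_j}^{x_j}d\,|x-x_j|\,(x-x_j)^a\Big(\frac{x-\xi_j}{h_j}\Big)^i dx,$$
$$(B_j)_{ai}=h_{j+1}^{-1/2}\int_{x_j}^{\xi_{j+1}}d\,|x-x_j|\,(x-x_j)^a\Big(\frac{x-\xi_{j+1}}{h_{j+1}}\Big)^i dx .$$
The test function equal to $(x-x_j)^{a+1}$ on $\Omega_j^*$ and zero elsewhere does not see the jump at $x_j$. For $1\le j<n$ it gives
$$b(p,v)=(B_jz_{j+1}-A_jz_j)_a. \tag{4}$$

**Proposition 7.** *Assume (1), with $d$ merely measurable. Then $B_j$ is invertible. If $T_j=B_j^{-1}A_j$, all the minors of $P_j=(-1)^{k-1}T_j$ lie in $[c,C]$.*

**Proof.** The matrix $T_j$ is invariant under dilations, so let $h_j=1$. Let $I,I'\subset\{0,\dots,k-1\}$ have $s$ elements each, and write $\Sigma I$ for the sum of the elements of $I$. We drop the subscript $j$ from the matrices, and subscripts now select columns.

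By Andréief's identity, $\det[A_{I'}\ B_{I^c}]$ is a positive constant times
$$\int\prod_{a<a'}(t_{a'}-t_a)\;\det\big[(t_a-\xi_j)^i\big]_{a\le s,\,i\in I'}\;\det\big[(t_a-\xi_{j+1})^i\big]_{a>s,\,i\in I^c}\;\prod_a d(t_a)|t_a-x_j|\,dt .$$
The integral is over $\xi_j<t_1<\dots<t_s<x_j<t_{s+1}<\dots<t_k<\xi_{j+1}$.

The first generalized Vandermonde determinant has positive nodes, so it is positive. The second has negative nodes, so its sign is $(-1)^{\Sigma I^c-\binom{k-s}2}$. The integrand therefore has constant sign, and by (1) the modulus of the integral lies between two positive constants. For $s=0$ this gives $\det B\asymp1$.

By Cramer's rule,
$$\det B\,\det T[I,I']=(-1)^{\Sigma I-\binom s2}\det[A_{I'}\ B_{I^c}].$$
The total exponent of $-1$ is $\binom k2-\binom s2-\binom{k-s}2=s(k-s)$, which has the parity of $s(k-1)$. $\square$

Extend $P_1,\dots,P_{n-1}$ in any way to a bi-infinite sequence with the same bounds on the minors. Apply Proposition 4 and define the *potentials*
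$$\Phi_j^s=\sum_{1\le i<j}\log\lambda_{i,s},\qquad 1\le j\le n,\quad 1\le s\le k .$$

**Theorem 8.** *For every $i$, the number $\beta_i$ is comparable to the $i$-th smallest singular value of $I_n\oplus\mathcal B(\Phi^1)\oplus\dots\oplus\mathcal B(\Phi^k)$. In particular, with $H=\max_sH(\Phi^s)$,*
$$c\,e^{-H}/n\le\beta_1\le Ce^{-H},\qquad\text{and hence}\qquad \beta_1\ge ce^{-Cn}.$$

**Proof.** The quantity $|p|_G^2$ is a sum of contributions from the velocity cells. On $\Omega_j^*$, $j\ge1$, the basis $h_j^{-1/2}((x-x_j)/h_j)^a$, $0\le a\le k$, is uniformly well conditioned. Testing with its first element gives
$$\zeta_j=h_j^{-1/2}\Big(d(x_j)[p]_j+\int_{\Omega_j^*}d\,p'\,dx\Big).$$
For $j<n$, by (4), the other elements give a vector of norm $\asymp|z_{j+1}-T_jz_j|$.

On the two end cells, the test functions vanishing at the end point give $B_0z_1$ and $A_nz_n$, up to scaling. These matrices are well conditioned after scaling, by the cases $s=0$ and $s=k$ of the previous computation. Therefore
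$$|p|_G^2\asymp|\zeta|^2+|z_1|^2+\sum_{j=1}^{n-1}|z_{j+1}-T_jz_j|^2+|z_n|^2. \tag{5}$$

The map $p\mapsto(\zeta,z)$ is a bijection, and $\zeta_j=d(x_j)h_j^{-1/2}[p]_j+O(|z_j|+|z_{j+1}|)$. Hence $|p|_1^2\asymp|\zeta|^2+|z|^2$. Substitute $z_j=(-1)^{(k-1)j}W_jw_j$ in (5) and use the Courant–Fischer theorem. The bounds on $\beta_1$ follow from Proposition 6(i). $\square$

### 4.2 Spectral study of the penalized Schur complement

The next proof uses the macroelement technique [14].

**Theorem 9.** *Under (1), $|p|_G^2+|p|_E^2\asymp|p|_1^2$ for all $p\in Q_n$.*

**Proof.** The upper bound follows from (5). For $n\le k$ the lower bound follows from Theorem 8, so let $n>k$.

Consider a patch of $k+1$ consecutive pressure cells, and the $k$ velocity cells around its interior nodes. We claim that every piecewise polynomial $q$ of degree less than $k$ on the patch satisfies
$$\|q\|\le C\sup_v\frac1{\|v\|}\int d\,qv\,dx, \tag{6}$$
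where $v\in V_n$ is supported in those $k$ velocity cells.

Suppose not. Scale the patch to unit length, and pass to a limit of the grids, of the normalized functions $q$, and of the weights in the weak-$*$ topology. We obtain a patch and a measurable weight satisfying (1), and a function $q\ne0$ orthogonal to all polynomials of degree at most $k$ on each of the $k$ velocity cells.

By (4) and Proposition 7, the coefficient vectors of $q$ on consecutive cells are related by invertible matrices. Hence $q$ does not vanish identically on any cell. By orthogonality, $q$ changes sign at least $k+1$ times inside each velocity cell, so at least $k(k+1)$ times in total. But it can change sign at most $k-1$ times in each pressure cell and once at each interior node. This allows only $(k-1)(k+1)+k=k(k+1)-1$ changes, a contradiction.

Apply (6) to $q=p'$. The integral differs from $b(p,v)$ by at most $C\|v\|(\sum[p]_j^2/h_j)^{1/2}$, where the sum is over the interior nodes of the patch. Summing over all patches gives $|z|^2\le C(|p|_G^2+|p|_E^2)$. Since $|\zeta|\le C|p|_G$ by (5), the proof is complete. $\square$

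To include viscosity, put $\alpha=\mu\Delta t/\rho$ and
$$\|v\|_\alpha^2=\|v\|^2+\alpha\Big(\sum_{j=0}^n\int_{\Omega_j^*}v'^2dx+\sum_{j=1}^n\frac{(v(\xi_j^+)-v(\xi_j^-))^2}{h_j}\Big).$$

**Corollary 10.** *Let the grid be quasi-uniform and $\alpha\ge\Delta x^2$. Assume that $N$ is symmetric positive definite and that $\langle Nu,u\rangle\le C_1\|v\|_\alpha^2$ for all $u=v\phi_1$ with $v\in V_n$. Then*
$$-\frac1{\Delta t}\langle S_np,p\rangle\ \ge\ c\sup_{w\in H^1,\ w(x_0)=0}\frac{b(p,w)^2}{\|w\|_\alpha^2},$$
*where $c>0$ depends only on $k,\Gamma,C_1,c_\perp$ and $\mu/\rho$.*

Thus the penalized Schur complement dominates the one obtained with undiscretized velocities $w$. The assumed upper bound on $N$ is the usual continuity of the interior penalty form for Lipschitz $d$ and bounded $\Delta t$.

**Proof.** We use the standard argument for stabilized methods [15]. Let $m(p)=\sup_{v\in V_n}b(p,v)/\|v\|_\alpha$. The left-hand side is at least $c\,(m(p)^2+\alpha^{-1}\Delta x^2|p|_E^2)$.

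The inverse inequality $\|v\|_\alpha\le C\sqrt\alpha\,\|v\|/\Delta x$ gives $\alpha^{-1/2}\Delta x\,|p|_G\le Cm(p)$. By Theorem 9, the left-hand side is therefore at least $c\,(m(p)^2+\alpha^{-1}\Delta x^2|p|_1^2)$.

Given $w$, let $v$ be its piecewise linear interpolant at $\xi_0,\dots,\xi_{n+1}$. Then $\|v\|_\alpha\le C\|w\|_\alpha$ and $|b(p,w-v)|\le C\Delta x\,|p|_1\|w'\|$. Consequently $|b(p,w)|\le C(m(p)+\alpha^{-1/2}\Delta x\,|p|_1)\|w\|_\alpha$. $\square$

### 4.3 Slowly varying grids and the parity of the degree

We now remove the penalty. Let $A,B,P$ be the matrices $A_j,B_j,P_j$ for $h_j\equiv1$ and $d\equiv1$. Put $\Lambda(h)=\operatorname{diag}(1,h,\dots,h^{k-1})$ and $J=\Lambda(-1)$. Reflection about $x_j$ gives $B=JAJ$. For constant $d$, scaling gives
$$T_j=(h_j/h_{j+1})^{3/2}\,B^{-1}\Lambda(h_{j+1})^{-1}\Lambda(h_j)A. \tag{7}$$
We measure the local irregularity by
$$\delta_j=|\log(h_{j+1}/h_j)|+\operatorname{osc}_{\Omega_j^*}\log d,\qquad 1\le j<n .$$

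**Theorem 11.**

*(i) If $\sum_j\delta_j\le C_1$, then $\beta_1\asymp1$ for even $k$ and $\beta_1\asymp1/n$ for odd $k$, with constants depending also on $C_1$.*

*(ii) For even $k$ there is $\delta>0$ such that $\max_j\delta_j\le\delta$ implies $\beta_1\asymp1$.*

*(iii) If $d$ is constant and the grid is quasi-uniform, then $\beta_1\asymp1/n$ for $k=1$ and $\beta_1\asymp1$ for $k=2$.*

Case (i) covers the images of uniform grids under a fixed $C^2$ diffeomorphism, with Lipschitz $d$.

**Proof.** By Proposition 4, $P$ has eigenvalues $\lambda_1>\dots>\lambda_k>0$. From $B=JAJ$ we get $P^{-1}=JPJ$, so $\lambda_s\lambda_{k+1-s}=1$. Hence $\lambda_s=1$ exactly when $k$ is odd and $s=(k+1)/2$.

Normalizing $h_j=d(x_j)=1$ shows that $\|P_j-P\|\le C\delta_j$. Extend the sequence $(P_j)$ by $P$ and use Proposition 4(iii). In case (i) we get $\Phi_j^s=j\log\lambda_s+O(1)$. In case (ii) the increments of $\Phi^s$ are $\log\lambda_s+O(\delta)$. Theorem 8 and Proposition 6(ii) give both claims.

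In case (iii), formula (7) shows that $\det P_j$ is a fixed power of $h_j/h_{j+1}$. By (2), $\sum_s\Phi^s$ is then bounded. This settles $k=1$. For $k=2$, Proposition 4(ii) then forces both potentials to drift. $\square$

### 4.4 Odd degrees on periodic grids

For odd $k$, everything depends on the middle potential $\Phi^m$, where $m=(k+1)/2$. For $k=1$ and constant $d$ its increments telescope. We show that this fails for every odd $k\ge3$.

Let $d$ be constant and let the grid repeat the lengths $h_1,\dots,h_r$. Put $K=AB^{-1}$ and $K(h)=\Lambda(h)K\Lambda(h)^{-1}$. Since $K^{-1}=JKJ$, we have
$$K(-h)=K(h)^{-1}=JK(h)J. \tag{8}$$
For odd $k$, by (7), the product $P_r\cdots P_1$ is similar to $K(h_r)\cdots K(h_1)$. By (8), reversing the order of the lengths inverts its eigenvalues.

**Proposition 12.** *Let $k\ge3$ be odd and let $\mathcal H\subset(0,\infty)$ be infinite. There are $h_1,\dots,h_{2k}\in\mathcal H$ such that $1$ is not an eigenvalue of $K(h_{2k})\cdots K(h_1)$.*

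**Proof.** The determinant $\det(K(h_{2k})\cdots K(h_1)-I)$ is a Laurent polynomial in the $h_j$. It suffices to show that it is nonzero at one complex point.

Let $Z=\operatorname{diag}(0,\dots,k-1)$ and $Y=KZK^{-1}-Z$. By (8),
$$K(he^\epsilon)K(-h)=I-\epsilon\Lambda(h)Y\Lambda(h)^{-1}+O(\epsilon^2).$$
Multiply these matrices as $h$ runs over the $k$-th roots of unity. The off-diagonal first-order terms cancel, and the product is $I-\epsilon k\operatorname{diag}(Y_{ii})+O(\epsilon^2)$. It remains to prove that no diagonal entry of $Y$ vanishes.

Map the cell to $(-1,1)$. Up to a diagonal similarity, $K$ sends $\mu^-$ to $\mu^+$, where for polynomials $q$ of degree less than $k$,
$$\mu_a^-=\int_{-1}^0q\,(x+1)^{a+1}dx,\qquad \mu_a^+=-\int_0^1q\,(x-1)^{a+1}dx .$$
Let $\mathcal P$ be the space of polynomials $F=x^{k+1}g(x)$ with $\deg g<k$. If $F\in\mathcal P$ and $F^{(k+1)}=q$, Taylor's formula gives
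$$F^{(k-1-a)}(\pm1)=(-1)^a\mu_a^\pm/(a+1)! .$$
Hence $K$ is similar, through an antidiagonal matrix, to the matrix $\hat K$ that sends the first $k$ Taylor coefficients of $F\in\mathcal P$ at $-1$ to those at $1$. This similarity turns $Z$ into $(k-1)I-Z$. Up to sign and order, $Y$ therefore has the same diagonal as $\hat Y=\hat KZ\hat K^{-1}-Z$.

The operator on $\mathcal P$ that acts as $Z$ on the first $k$ Taylor coefficients at $\pm1$ is
$$Z_\pm F=(x\mp1)F'\pm(k+1)g(0)\,x^k(1\mp x)^k .$$
Indeed, the second term vanishes to order $k$ at $\pm1$ and cancels the coefficient of $x^k$ in the first. Thus $\hat Y$ represents, in Taylor coefficients at $1$, the operator
$$(Z_--Z_+)F=2F'-(k+1)g(0)\,x^k\big[(1+x)^k+(1-x)^k\big].$$

Put $x=1+t$ and take $F\in\mathcal P$ with $F=t^i+O(t^k)$. Then $g$ is the truncation of $t^i(1+t)^{-k-1}$ to degree less than $k$. Evaluating at $t=-1$,
$$g(0)=(-1)^i\sum_{l=0}^{k-1-i}\binom{k+l}l=(-1)^i\binom{2k-i}{k+1}.$$
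The coefficient of $t^i$ in $2F'$ is zero for $i<k-1$. For $i=k-1$ we have $F=t^{k-1}(1+t)^{k+1}$, and this coefficient is $2k(k+1)$.

Let $u_i>0$ be the coefficient of $t^i$ in $(1+t)^k(2+t)^k$. Since $k$ is odd, we obtain
$$\hat Y_{ii}=(-1)^{i+1}(k+1)\binom{2k-i}{k+1}u_i\quad(i<k-1),\qquad \hat Y_{k-1,k-1}=(k+1)(2k-u_{k-1}).$$
For $k\ge3$ we have $u_{k-1}\ge k2^k>2k$, so all these entries are nonzero. $\square$

**Theorem 13.** *Let $k\ge3$ be odd, let $d$ be constant, and let $\delta>0$. Among the grids with all $h_j\in[1,1+\delta]$, up to dilation, there are:*

*(i) a grid of period $2k$ on which $\beta_1\asymp1$;*

*(ii) for each $n$, a grid on which $\beta_1\le Ce^{-cn}$.*

*The constants depend on $\delta$ but not on $n$.*

**Proof.** Apply Proposition 12 with $\mathcal H=[1,1+\delta]$ and repeat the resulting lengths periodically. Every potential has a nonzero increment over a period, so every potential drifts. This proves (i).

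Reversing the order of the lengths changes the sign of the increment of $\Phi^m$. On the first half of the pipe use the order for which it is positive, and on the second half use the other order. By Proposition 4(iii), the junction changes $\Phi^m$ by a bounded amount. Hence $H(\Phi^m)\ge cn-C$, and Theorem 8 gives (ii). $\square$

### 4.5 Random grids and rough walls

Let $(h_j)_{j\in\mathbb Z}$ and $(d_j)_{j\in\mathbb Z}$ be two independent i.i.d. sequences, whose laws have compact support in $(0,\infty)$. Either sequence may be deterministic. Let $d$ be piecewise linear with $d(x_j)=d_j$, and use the first $n$ cells. In this subsection the constants may depend on the two laws.

**Theorem 14.**

*(i) If $k$ is even, there is $C$ such that $\Pr(\beta_1\ge n^{-C})\to1$.*

*(ii) Suppose either that $k\ge3$ is odd and the law of $h_j$ has infinite support, or that $k=1$ and the support of the law of $d_j$ has at least three points. Then there is $\kappa>0$ such that*
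$$\frac1{\sqrt n}\log\frac1{\beta_1}\ \longrightarrow\ \frac{\kappa}{\sqrt{\tau_1+\tau_2}}\qquad\text{in law}. \tag{9}$$
*Moreover, almost surely, the lower and upper limits as $n\to\infty$ of $n^{-1}\#\{i:\beta_i<\varepsilon\}$ are both*
$$\frac{\kappa^2}{2\log^2\varepsilon}\,(1+o(1)),\qquad\varepsilon\to0. \tag{10}$$

**Proof.** *Step 1: the mean increments.* Let $\gamma_s=\mathbb E\log\lambda_{0,s}$. By Proposition 4(ii), $\gamma_1>\dots>\gamma_k$. By Proposition 4(i) and the ergodic theorem, $\gamma_s$ is the exponential growth rate of the $s$-th largest singular value of $P_n\cdots P_1$.

Reflecting the pipe preserves the law of the data and turns this product into $J(P_n\cdots P_1)^{-1}J$. Therefore $\gamma_s=-\gamma_{k+1-s}$. So $\gamma_s=0$ exactly when $k$ is odd and $s=m$.

*Step 2: martingale approximation.* We use Gordin's decomposition [16]. Fix $s$ and put $\varphi_j=\log\lambda_{j,s}-\gamma_s$. Let $\mathcal G_j$ be the $\sigma$-field generated by the data with index at most $j+1$.

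By Proposition 4(iii), $\varphi_j$ is a continuous function of these data, and changing them alters $\varphi_{j+l}$ by at most $C\vartheta^l$. By independence, the series $\psi_j=\sum_{l\ge1}\mathbb E[\varphi_{j+l}\mid\mathcal G_j]$ converges uniformly to a continuous function of the data. The variables $X_j=\varphi_j+\psi_j-\psi_{j-1}$ are bounded, continuous, stationary ergodic martingale differences. Uniformly in the data and in $i\le j$,
$$\Phi_j^s-\Phi_i^s=(j-i)\gamma_s+\sum_{i\le l<j}X_l+O(1). \tag{11}$$

*Step 3: the potentials with $\gamma_s\ne0$.* Suppose $\gamma_s<0$. By (11) and Theorem 3(ii), $\Pr(\Phi^s_{i+r}-\Phi^s_i\ge\eta)\le Ce^{-c\eta-cr}$ for large $\eta$. Summing over $r$, the probability that $\Phi^s$ ever rises by $\eta$ from a given index is at most $Ce^{-c\eta}$. If $\gamma_s>0$, the same holds for falls. A union bound and the ergodic theorem give
$$\Pr(H(\Phi^s)\ge\eta)\le Cne^{-c\eta},\qquad \limsup_n\frac{\nu(\Phi^s,\eta)}n\le Ce^{-c\eta}\ \text{ a.s.} \tag{12}$$
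Together with Theorem 8, this proves (i).

*Step 4: the middle potential fluctuates.* Let $s=m$ and $\kappa^2=\mathbb EX_0^2$. If $\kappa=0$, the continuous function $X_0$ vanishes on the whole support of the data. By (11), $\Phi^m$ is then bounded for every periodic choice of data in the support.

For $k\ge3$, taking constant widths, this contradicts Proposition 12. For $k=1$, take constant lengths. Direct integration gives
$$P_j=\frac{d_{j-1}+2d_j}{2d_j+d_{j+1}}. \tag{13}$$
Repeat three distinct widths $d_1,d_2,d_3$ periodically. In $P_3P_2P_1$, the numerator minus the denominator is $2(d_1-d_2)(d_2-d_3)(d_3-d_1)\neq0$, again a contradiction. Hence $\kappa>0$.

*Step 5: the smallest singular value.* Define hills of continuous paths as in Definition 5. The functional $H$ is continuous in the uniform norm, and polygonal interpolation changes it by $O(1)$. By (11) and Theorem 3(i), $H(\Phi^m)/\sqrt n$ converges in law to $\kappa$ times the largest height of a hill of standard Brownian motion on $[0,1]$.

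A path completes its first hill of height $\eta$ by first rising $\eta$ above its running minimum, and then falling $\eta$ below its subsequent running maximum. By Lévy's theorem and the strong Markov property, for Brownian motion this takes a time distributed as $\eta^2(\tau_1+\tau_2)$; compare [17]. The largest height on $[0,1]$ is therefore distributed as $(\tau_1+\tau_2)^{-1/2}$. Theorem 8 and (12) give (9).

*Step 6: the number of small singular values.* Fix a large integer $R$. For large integer $\eta$, let $n_0=\lfloor R\eta^2/\kappa^2\rfloor$, and let $\nu_0$ be the count $\nu(\Phi^m,\eta)$ for a block of $n_0$ indices. Among hills with disjoint bases, at most one crosses each boundary between consecutive blocks. By the ergodic theorem, almost surely,
$$\frac{\mathbb E\nu_0}{n_0}\le\liminf_n\frac{\nu(\Phi^m,\eta)}n\le\limsup_n\frac{\nu(\Phi^m,\eta)}n\le\frac{\mathbb E\nu_0+1}{n_0}. \tag{14}$$

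The variables $\nu_0$ are uniformly integrable as $\eta\to\infty$. Indeed, if $\nu_0\ge i$, one of the hills has a base of length at most $n_0/i$. Then $\Phi^m$ oscillates by at least $\eta$ on one of at most $i+1$ fixed windows of length at most $4n_0/i$. Theorem 3(ii) gives $\Pr(\nu_0\ge i)\le Cie^{-ci/R}$.

Divided by $\eta$, and with time divided by $\eta^2/\kappa^2$, the path on a block converges to Brownian motion on $[0,R]$. Fix $\epsilon\in(0,1)$ and use Skorokhod's representation. Eventually $\nu_0$ lies between the largest numbers of non-overlapping Brownian hills of heights at least $1+\epsilon$ and $1-\epsilon$.

By Step 5, these two numbers are renewal counts with mean waiting times $2(1\pm\epsilon)^2$. By the renewal theorem, their expectations are asymptotic to $R/(2(1\pm\epsilon)^2)$. Let $\eta\to\infty$, then $R\to\infty$, then $\epsilon\to0$. Both limits in (14) are seen to be $(1+o(1))\kappa^2/(2\eta^2)$.

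Finally, apply Theorem 8 and Proposition 6(iii) with $\ell=\eta^3$ and suitable integers $\eta=(1+o(1))\log(1/\varepsilon)$. The term $1/\ell$ and the contributions in (12) are $o(\eta^{-2})$. This proves (10). $\square$

The same laws hold for the matrices as they are assembled.

**Corollary 15.** *Assume the hypotheses of Theorem 14(ii). Dilate the grid to a fixed length, use nodal bases, and let $\Delta t\asymp\Delta x$. Then (9) and (10) hold with the $\beta_i$ replaced by the singular values $\sigma_1\le\sigma_2\le\cdots$ of $G/\Delta t$. If $N$ is symmetric and $M\preceq N\preceq n^{C_1}M$, then (9) also holds with $\beta_1$ replaced by $\lambda_{\min}(DN^{-1}G)^{1/2}$.*

**Proof.** The $\sigma_i$ are comparable to the min–max values of $\Delta x\,|p|_G/\|p\|$. The inverse and Poincaré inequalities give $c\,\Delta x|p|_1\le\|p\|\le Cn\Delta x|p|_1$. Hence $\sigma_i\le C\beta_i$ and $\sigma_1\ge c\beta_1/n$.

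Split the cells into $\lceil n/\ell\rceil$ groups of at most $\ell$ consecutive cells. If $p$ has zero mean on each group, then $\|p\|\le C\ell\Delta x|p|_1$. Therefore $\sigma_{i+\lceil n/\ell\rceil}\ge c\beta_i/\ell$. Taking $\ell=\lceil|\log\varepsilon|^3\rceil$ gives (10). Powers of $n$ do not affect (9), which proves the remaining claims. $\square$

## 5 Examples

The following examples are exact computations.

**Uniform grid and constant cross-section.** Let $\mathscr G$ be the square symbol of the form $b$. Separate the cellwise constant pressures and test functions from the others, as in the proof of Theorem 8. This makes $\mathscr G$ block triangular, and $\det\mathscr G(\theta)$ is a nonzero multiple of
$$(1-e^{\mathbf i\theta})\det\big(I-(-1)^{k-1}e^{\mathbf i\theta}P\big).$$
It vanishes only at $\theta=0$, to first order for even $k$ and to second order for odd $k$. For $k=1$ we have $P=1$ and recover the double zero visible in [1]. For $k=2$,
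$$P=\begin{bmatrix}7&1\\48&7\end{bmatrix},\qquad \lambda_{1,2}=7\pm4\sqrt3 .$$
For odd $k$ the middle potential is constant, so the proportion of the $\beta_i$ below $\varepsilon$ is only $O(\varepsilon)$, in contrast with (10).

**Local refinement.** Let $d$ be constant. Let the cells shrink by a fixed factor $r>1$ on the first half of the grid and grow by the same factor on the second half. By (7), $\|T_j^{-1}\|\le Cr^{-3/2}$ on the first half and $\|T_j\|\le Cr^{-3/2}$ on the second, with $C$ depending only on $k$. For large $r$ the potentials have hills of height proportional to $n$, so $\beta_1$ is exponentially small for every degree. The smallness assumption in Theorem 11(ii) therefore cannot be dropped. The penalized scheme remains stable by Theorem 9.

**Rough wall.** Let $k=1$ on a uniform grid. By (13), up to telescoping terms,
$$\log P_j=\log\frac{1+2e^t}{2+e^t}=\frac t3-\frac{2t^3}{81}+O(t^5),\qquad t=\log\frac{d_j}{d_{j-1}}.$$
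The linear term also telescopes. For roughness of relative size $\delta$ we thus have $\kappa=O(\delta^3)$. The asymptotic regime of Theorem 14 is then reached only on very fine grids when $\delta$ is small.

## 6 Conclusion and perspectives

For every fixed degree, penalizing the pressure jumps makes the staggered gradient uniformly stable on locally quasi-uniform grids with bounded cross-section ratios. For even degrees the penalty is unnecessary when the data vary slowly. For odd degrees one of the $k$ scalar chains is neutral on the uniform grid. Its behaviour then depends on the grid and on the wall in a way that the Toeplitz symbol does not detect.

Two cases are not settled here. We do not know whether the unpenalized gradient of even degree $k\ge4$ is stable on every quasi-uniform grid in a straight pipe, as it is for $k=2$. We also have not proved that a rough wall alone gives $\kappa>0$ for odd $k\ge3$. The dependence of the constants on $k$ has not been tracked.

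## References

1. M. Mazza, M. Semplice, S. Serra-Capizzano, E. Travaglia, *A matrix-theoretic spectral analysis of incompressible Navier-Stokes staggered DG approximation and related solvers*, arXiv:2103.11913.
2. M. Tavelli, M. Dumbser, *A staggered semi-implicit discontinuous Galerkin method for the two dimensional incompressible Navier–Stokes equations*, Appl. Math. Comput. 248 (2014).
3. M. Dumbser, F. Fambri, I. Furci, M. Mazza, S. Serra-Capizzano, M. Tavelli, *Staggered discontinuous Galerkin methods for the incompressible Navier–Stokes equations: spectral analysis and computational results*, arXiv:1612.04529.
4. J. Du, Y. Yang, E. Chung, *Stability analysis and error estimates of local discontinuous Galerkin methods for convection–diffusion equations on overlapping meshes*, BIT 59 (2019).
5. N. Chuenjarern, Y. Yang, *Fourier analysis of local discontinuous Galerkin methods for linear parabolic equations on overlapping meshes*, J. Sci. Comput. 81 (2019).
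6. M. Peng, K. Wu, *Hidden accuracy and superconvergence analysis of central discontinuous Galerkin methods on overlapping meshes*, arXiv:2606.31931.
7. C. de Boor, *On cubic spline functions that vanish at all knots*, Adv. Math. 20 (1976).
8. S. Friedland, C. A. Micchelli, *Bounds on the solutions of difference equations and spline interpolation at knots*, Linear Algebra Appl. 20 (1978).
9. F. J. Dyson, *The dynamics of a disordered linear chain*, Phys. Rev. 92 (1953).
10. M. Kotowski, B. Virág, *Dyson's spike for random Schroedinger operators and Novikov–Shubin invariants of groups*, arXiv:1602.06626.
11. P. W. Brouwer, C. Mudry, B. D. Simons, A. Altland, *Delocalization in coupled one-dimensional chains*, Phys. Rev. Lett. 81 (1998).
12. G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. 85 (1957).
13. P. Billingsley, *Convergence of Probability Measures*, Wiley, 1968.
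14. R. Stenberg, *Analysis of mixed finite element methods for the Stokes problem: a unified approach*, Math. Comp. 42 (1984).
15. L. P. Franca, R. Stenberg, *Error analysis of some Galerkin least squares methods for the elasticity equations*, SIAM J. Numer. Anal. 28 (1991).
16. M. I. Gordin, *The central limit theorem for stationary processes*, Soviet Math. Dokl. 10 (1969).
17. J. Neveu, J. Pitman, *Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion*, Séminaire de Probabilités XXIII, Springer, 1989.
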